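# The order of arrival in an unordered point pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov sequential spatial process is a random sequence of points, but often only the unordered pattern is seen. We ask which Markov processes of the same finite range in the plane give this pattern the same law as a given process. We assume that the given process has a strictly positive density, that its interactions are pairwise or nowhere multiplicative, and that a three-point function of its pattern is almost nowhere zero. The answer is then either the process alone, or a line segment of conditional intensities whose end points are time reversals of each other. In particular, a positive, nowhere multiplicative, motion invariant process is determined by its range and its unordered law, direction of time included.

## 1. From sequence to pattern, and back

A map of nests or of adsorbed particles shows where the points are, not when they came. Without further assumptions it says nothing about their history, for any rule may be used to number the points of a pattern. We shall see that a Markov assumption changes this almost completely.

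### 1.1. Markov point processes

A point process is Markov of range $R$ in the sense of Ripley and Kelly [11] if the factor by which its density changes on adding a point depends only on that point and on the points within distance $R$ of it. The property is easily lost when part of a model is hidden. A Poisson cluster process with bounded clusters, for example, is typically Markov only in the weaker, nearest-neighbour sense of Baddeley and Møller [2, 3].

### 1.2. Markov sequences

Van Lieshout [7] extended the concept to random sequences by imposing the same condition on the factor for appending a point, and proved a Hammersley–Clifford theorem. Her densities need not be symmetric. Averaging them over permutations again hides part of the model, and in general creates dependence between points more than $R$ apart. This dependence will be our source of information about the order.

### 1.3. Hidden order

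Likelihood theory for sequential models such as cooperative sequential adsorption has been developed for observed order [9]. When the order is not observed, it can be treated as missing data in a parametric model [8]. The work closest to ours is that of Gotovos et al. [6], on a parametric Markov chain that accumulates items from a finite set. They show that unordered data need not determine the parameters, and that additional independent items help by acting as a clock. We know of no nonparametric identifiability result for the processes of [7].

Theorem 1 below gives one. Under the hypotheses listed in the abstract, it finds all Markov processes of range $R$ with a given unordered law. The competing processes need not be positive, continuous or stationary, and may have interactions of any order.

Two ingredients of the proof have precedents in the identification of quantum systems. One is that a known state imposes linear equations on an unknown local generator [10]. The other is the propagation rule called graph infection or zero forcing [1, 4], which Burgarth and Maruyama [5] use to recover couplings from measurements at a few sites. In our problem no arrival time can be measured. We use long paths of points in place of such measurements.

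## 2. Definitions and notation

Fix $R>0$. Distinct points $x,y\in\mathbb R^2$ are *neighbours*, $x\sim y$, if $\|x-y\|\le R$. A *path* is a finite or infinite sequence of distinct points in which two points are neighbours exactly when they are consecutive. An *edge* is a path of two points. For a finite set $S$ we write $S+x$ and $S-x$ for the addition and removal of a point. 'Almost every' refers to Lebesgue measure, separately for each number of points.

A *rate of range $R$* is a measurable function $\lambda(x\mid S)\in[0,\infty)$, defined for finite $S\not\ni x$, that depends on $S$ only through the neighbours of $x$. It assigns to sequences the weights
$$w(x_1,\dots,x_n)=\prod_{i=1}^n\lambda(x_i\mid x_1,\dots,x_{i-1}).$$
Let $\mu$ be a finite measure on $\mathbb R^2$ equivalent to Lebesgue measure. As reference process, take a Poisson process with intensity measure $\mu$, listed in uniformly random order. By [7, Theorem 1], every sequential process that is Markov at range $R$ has a density proportional to such a $w$. Its conditional intensity for appending $x$ is $\lambda(x\mid S)/(|S|+1)$.

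The unordered pattern has a density proportional to the average of $w$ over all orderings,
$$Z(S)=\int_{[0,1]^S}\prod_{x\in S}\lambda\bigl(x\mid\{y\in S:t_y<t_x\}\bigr)\,dt. \tag{1}$$
We think of $t_x$ as the arrival time of $x$. Since $Z(\emptyset)=1$, knowing the unordered law amounts to knowing $Z$ almost everywhere. One obtains the same information from the processes defined by $\lambda$ on all bounded windows. Integrability of $w$ depends on $Z$ only, holds for bounded rates, and plays no further role.

**Definition 1.** The *fibre* $\mathcal F(\lambda)$ is the set of rates of range $R$ that have the same $Z$ as $\lambda$, functions equal almost everywhere being identified. The rate $\lambda$ is *identifiable* if $\mathcal F(\lambda)=\{\lambda\}$.

By (1), $Z$ factorises over the connected components of $S$. Sorting the orderings by their last point gives
$$|S|\,Z(S)=\sum_{x\in S}\lambda(x\mid S-x)\,Z(S-x). \tag{2}$$
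This recursion determines $Z$. Hence a rate belongs to $\mathcal F(\lambda)$ if and only if it satisfies (2) with the same $Z$, and the fibre is convex.

Two rates $\lambda^+,\lambda^-$ are *time reversals* of each other if their weights satisfy $w^-(x_1,\dots,x_n)=w^+(x_n,\dots,x_1)$. Such rates lie in the same fibre, and so does the segment between them.

For a strictly positive rate and a path $(x,y,z)$, put
$$b(x,y,z)=\frac{Z(x,y,z)\,Z(y)}{Z(x,y)\,Z(y,z)}-1 .$$
This function would vanish if the unordered pattern were Ripley–Kelly Markov of range $R$.

**Definition 2.** A strictly positive rate $\lambda$ is

- *visibly sequential* if $b(x,y,z)\ne0$ for almost every path $(x,y,z)$;
- *pairwise* if $\lambda(x\mid S)=\beta(x)\prod_{y\in S}\varphi(x,y)$, where $\varphi=1$ for non-neighbours;
- *nowhere multiplicative* if, for almost every path $(x,y,z)$ and almost every $S$ (including $S=\emptyset$),
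$$\lambda(y\mid S+x+z)\,\lambda(y\mid S)-\lambda(y\mid S+x)\,\lambda(y\mid S+z)\neq0. \tag{3}$$

**Example 1 (Counting neighbours).** Let $\lambda(x\mid S)=\beta_k>0$ when $x$ has $k$ neighbours in $S$. By (2), $3b=\beta_0\beta_2/\beta_1^2-1$. If $\beta_k\beta_{k+2}\ne\beta_{k+1}^2$ for all $k\ge 0$, the rate is visibly sequential and nowhere multiplicative. We write $\lambda_*$ for the case $\beta_k=1/(k+1)$.

**Example 2 (Directed pairs).** A pairwise rate with non-symmetric $\varphi$ could describe plants that suffer more from an older neighbour upwind than from one downwind. Here $3b(x,y,z)=A(y,x)A(y,z)$, where
$$A(x,y)=\frac{\varphi(x,y)-\varphi(y,x)}{\varphi(x,y)+\varphi(y,x)} .$$
Thus the rate is visibly sequential if $\varphi(x,y)\neq\varphi(y,x)$ on almost every edge. Its time reversal is obtained by transposing $\varphi$.

**Example 3 (Symmetric densities).** If $w$ is positive and symmetric, then $b=0$ and all terms of the sum in (2) are equal. Let $\gamma$ be antisymmetric with $|\gamma|<1$. Multiply $\lambda(x\mid S)$ by $1+\gamma(x,y)$ whenever $\{x,y\}$ is a component of $S+x$ for the relation 'at most $R/2$ apart'. The new rate has range $R$ and satisfies (2). The fibre is therefore infinite dimensional.

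## 3. Identifiability

In this section we state the classification and draw its consequences. The proof occupies Sections 4 and 5.

**Theorem 1.** *Let $\lambda$ be a strictly positive, visibly sequential rate of range $R$ on $\mathbb R^2$ that is pairwise or nowhere multiplicative. Then one of the following holds.*

*(i) The rate $\lambda$ is identifiable.*

*(ii) There are distinct rates $\lambda^+,\lambda^-$ of range $R$, time reversals of each other, such that*
$$\mathcal F(\lambda)=\{\theta\lambda^++(1-\theta)\lambda^-:0\le\theta\le1\}.$$

*In case (ii) there are a set function $s>0$ and an antisymmetric function $A$ with $|A|\le1$ such that, almost everywhere,*
$$w^\pm(x_1,\dots,x_n)=s(\{x_1,\dots,x_n\})\prod_{i<j}\bigl(1\pm A(x_j,x_i)\bigr),\qquad 3b(x,y,z)=A(y,x)A(y,z). \tag{4}$$
*If $\lambda$ is pairwise, (ii) holds with $\lambda^+=\lambda$.*

**Corollary 1.** *A strictly positive, nowhere multiplicative rate that is invariant under translations and rotations is identifiable.*

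*Proof.* A half turn exchanges any two points, so $w(x,y)=w(y,x)$. By (2), $b$ is then a positive multiple of the expression in (3) for $S=\emptyset$. Hence Theorem 1 applies.

Suppose (ii) holds. Rotations act affinely on the fibre and so permute its end points. A half turn $x\mapsto c-x$ is the square of a quarter turn, and therefore fixes $\lambda^+$. Thus for every $c$ we have $A(c-x,c-y)=A(x,y)$ almost everywhere. By Fubini's theorem, $A(x,y)$ is almost everywhere an even function of $y-x$. Being antisymmetric, it vanishes, which contradicts $b\ne0$. □

Identifiability is also typical without any invariance, in the following sense.

**Corollary 2.** *Let $\lambda_0$ be any rate of range $R$. Then $\lambda_0+\epsilon\lambda_*$ is identifiable for all but countably many $\epsilon>0$.*

*Proof.* Take mutual neighbours $x_1,x_2,x_3$ and points $u_1,u_2,u_3$ with $u_i\sim x_j$ exactly when $i=j$. Such configurations have positive measure. In case (ii), antisymmetry of $A$ shows that
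$$\prod_{i=1}^3b(u_i,x_i,x_{i+1})+\prod_{i=1}^3b(u_i,x_i,x_{i-1}) \tag{5}$$
vanishes almost everywhere, with indices taken modulo 3.

Now $b$, (3) and (5) are homogeneous rational functions of finitely many values of the rate, and none of them vanishes for $\lambda_*$. At a fixed configuration, each of them therefore vanishes for only finitely many $\epsilon$. It follows that only countably many $\epsilon$ make one of them vanish on a set of positive measure. For the other values, Theorem 1 applies and (ii) is excluded. □

**Example 1 (ctd).** If $\beta_k\beta_{k+2}\ne\beta_{k+1}^2$ for all $k$, Corollary 1 shows that the unordered pattern can be ordered in just one way that is Markov of range $R$. For $\beta_k=\beta\gamma^k$, the Strauss model, we are in Example 3 instead.

**Example 2 (ctd).** The rate $\theta\lambda^++(1-\theta)\lambda^-$ has a simple description. Draw a sequence from $\lambda^+$. Remove its points one at a time, from the right end with probability $\theta$ and from the left end otherwise, and list them in reverse order of removal. If $\lambda^+$ is visibly sequential, Theorem 1 says that there are no other Markov orderings of range $R$. For $0<\theta<1$ the expression in (3) equals
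$$\theta(1-\theta)\,\lambda^+(y\mid S)\,\lambda^-(y\mid S)\,[\varphi(y,x)-\varphi(x,y)]\,[\varphi(y,z)-\varphi(z,y)],$$
so case (ii) occurs among nowhere multiplicative rates too.

The range need not be known beforehand. If $\lambda$ is visibly sequential, $R$ is the least range of any rate with the same $Z$, because a smaller range forces $b=0$ on paths whose steps are close to $R$. On the other hand, the theorem fails if competitors may have a range $R'>R$. Indeed, let $\gamma$ be antisymmetric and small enough to preserve positivity. We may add $\gamma(x,y)/Z(y)$ to $\lambda(x\mid S)$ whenever $\{x,y\}$ is a component of $S+x$ with $\|x-y\|\le R'-R$, without affecting (2).

We do not treat hard cores, mark dependent ranges, or observation in one fixed bounded window. Nor do we know whether the hypothesis 'pairwise or nowhere multiplicative' can be dropped.

## 4. Local relations

From now on, $\lambda$ satisfies the hypotheses of Theorem 1. The aim of this section is to show that its fibre lies on a line.

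### 4.1. Two reductions

Put $s_0(S)=\prod_{x\in S}Z(x)\prod_{\{x,y\}\subseteq S}Z(x,y)/(Z(x)Z(y))$, and divide every rate by $s_0(S+x)/s_0(S)$. This divides $w$ and $Z$ by $s_0$. It preserves the range, the function $b$, the hypotheses and the conclusions. We may thus assume that $Z(S)=1$ for $|S|\le2$. By (2), $\lambda(y\mid\emptyset)=1$ and
$$\lambda(y\mid x)=1+a(y,x),\qquad \lambda(y\mid x,z)=1+a(y,x)+a(y,z)+3b(x,y,z) \tag{6}$$
for paths $(x,y,z)$, where $a$ is antisymmetric. In the pairwise case, $\varphi=1+a$ and $3b(x,y,z)=a(y,x)a(y,z)$.

To dispose of null sets, let $V$ be an infinite i.i.d. sample from $\mu/\mu(\mathbb R^2)$. Almost surely $V$ is dense, no three of its points are collinear, and no two are at distance $R$. A measurable statement holds almost everywhere if and only if it almost surely holds for all tuples of distinct points of $V$. We therefore work on $V$, where the hypotheses hold without exception. A measurable function that is almost surely constant on $V$ is almost everywhere constant, so the constants found below are not random.

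Fubini's theorem also gives the following, almost surely, for any countable list of measurable properties. If a tuple of distinct points of $V$ has one of the properties, then any given entry can be replaced by infinitely many other points of $V$ without losing it. We call this *duplicating* the entry.

Let $\ell\in\{1,2\}$. A *cell* is a one-point subset of $V$ if $\ell=1$, and a set of two neighbours if $\ell=2$. A *local relation of order $\ell$* is a complex function $G(C\mid E)$ of a cell $C$ and a finite set $E\subset V\setminus C$ that depends on $E$ only through the neighbours of points of $C$, and satisfies
$$\sum_{\text{cells }C\subseteq S}G(C\mid S\setminus C)\,Z(S\setminus C)=0\qquad\text{for all finite }S\subset V. \tag{7}$$
If $\lambda'\in\mathcal F(\lambda)$, then $\lambda'-\lambda$ is a local relation of order one.

### 4.2. Short paths

Let $g$ be a real local relation of order one, and put $\alpha(x,y)=g(x\mid y)$. Applying (7) to at most three points shows that $g(x\mid\emptyset)=0$, that $\alpha$ is antisymmetric, and that
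$$g(y\mid x,z)=\alpha(y,x)+\alpha(y,z)\quad\text{for paths }(x,y,z). \tag{8}$$

**Lemma 1.** *The function $\alpha$ vanishes on all edges or on none. In the latter case there are real constants $\kappa\ne0$ and $\tau$ such that $3b(x,y,z)=\kappa\,\alpha(y,x)\alpha(y,z)$ on paths and $a=\tau\alpha$.*

*Proof.* Along a path $x_1,x_2,\dots$ write $\alpha_i=\alpha(x_i,x_{i+1})$, $a_i=a(x_i,x_{i+1})$ and $b_i=b(x_{i-1},x_i,x_{i+1})$. For four points, (7) and (8) give
$$\alpha_1b_3=\alpha_3b_2. \tag{9}$$
By (2) and (6), $Z(x_1,\dots,x_4)=1+b_2+b_3+(a_1b_3-a_3b_2)/4$. For five points, (7) reads
$$\alpha_1Z(x_2,\dots,x_5)+(\alpha_2-\alpha_1)(1+b_4)+(\alpha_3-\alpha_2)+(\alpha_4-\alpha_3)(1+b_2)-\alpha_4Z(x_1,\dots,x_4)=0.$$
Using (9) twice, this reduces to
$$\alpha_1(a_2b_4-a_4b_3)=\alpha_4(a_1b_3-a_3b_2). \tag{10}$$

For $k=2,3$, let $\Pi_k$ be the open set of $k$-point paths in the plane with steps shorter than $R$. It is connected; for $k=3$, first move the middle point to the midpoint of the other two. Every member of $\Pi_k$ can be prolonged in the direction of its last step, by steps slightly shorter than $R$. Hence it has a neighbourhood all of whose members are prolonged by the same three points of $V$. Moreover, a function of $k$-point paths in $V$ that is constant near each member of $\Pi_k$ is constant, because $V$ is dense.

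By (9), $\alpha_1=0$ if and only if $\alpha_3=0$. So the indicator of $\alpha=0$ is locally constant, which proves the first claim.

Suppose $\alpha$ has no zeroes on edges. By (9), $-3b_{i+1}/(\alpha_i\alpha_{i+1})$ does not depend on $i$. Its value on $(x_1,x_2,x_3)$ equals that on $(x_4,x_5,x_6)$, so it is locally constant, and hence a constant $\kappa\neq0$. With $\tau_i=a_i/\alpha_i$, equation (10) becomes $\tau_1=\tau_2+\tau_3-\tau_4$. The right hand side does not involve $x_1$. Thus the symmetric function $a/\alpha$ is locally independent of each of its arguments, and is constant. □

### 4.3. Long paths

For a path $(y,z,z')$ and a finite set $E$ disjoint from it, let
$$M(y,z,z'\mid E)=\begin{pmatrix}\lambda(z\mid E+z')&\lambda(z\mid E)\\-\lambda(z\mid E+y+z')&-\lambda(z\mid E+y)\end{pmatrix}.$$
These matrices are invertible if $\lambda$ is nowhere multiplicative.

Let $v_0,v_1,\dots$ be an infinite path in $V$. For $m\ge1$, take the integrand of (1) for $\{v_0,\dots,v_m\}$, omit the factor of $v_0$, and fix $t_{v_0}=t$. Let $P_m(t)$ be the column vector of its integrals over $\{t_{v_1}<t\}$ and $\{t_{v_1}>t\}$. Put $P_0=u_0=(0,1)^T$, and
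$$M_j=M(v_{j-1},v_j,v_{j+1}\mid\emptyset),\qquad u_j=M_1\cdots M_ju_0 .$$
Let $\Xi$ be $\mathbb R^2$ in the nowhere multiplicative case, and the line spanned by $u_1$ in the pairwise case. A *detour* is a path $(v_j')$ in $V$ with $v'_0=v_0$, $v'_1=v_1$, and $v'_{j+1}=v_j$ for all large $j$.

The next lemma says that varying the length of a path resolves the arrival time of its first point.

**Lemma 2.** *Let $h$ be a row vector of two complex polynomials. Suppose $\int_0^1h(t)P_m(t)\,dt=0$ for all $m\ge0$, both for the path and for one of its detours. Then $h(t)\xi=0$ for all $t$ and all $\xi\in\Xi$.*

*Proof.* Differentiation gives $\frac{d}{dt}P_m=M_1\tilde P_{m-1}$, where the tilde refers to the path $v_1,v_2,\dots$. Also, $P_m(0)$ is a multiple of $u_0$. By induction, $P_m(t)$ is $t^mu_m/m!$ plus a linear combination of the $t^ju_j$ with $j<m$. Therefore
$$\hat h(j)\,u_j=0\quad(j\ge0),\qquad\text{where }\hat h(j)=\int_0^1t^jh(t)\,dt. \tag{11}$$
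The $j$-th moment of a non-zero polynomial is a non-zero rational function of $j$.

Define $a_j,b_j$ along the path as before. By (6),
$$u_{j+1}=2a_ju_j-d_ju_{j-1},\qquad d_j=\det M_j=a_{j-1}a_j+3b_j\qquad(j\geq1). \tag{12}$$
In the pairwise case $d_j=0$ and $a_j\neq0$. All $u_j$ with $j\ge1$ are then non-zero multiples of $u_1$, and (11) yields $hu_1=0$.

In the nowhere multiplicative case $d_j\ne0$, so consecutive $u_j$ are linearly independent. Write $[i,j]=\det(u_i,u_j)$. By (12),
$$\chi_j:=\frac{[j-2,j]\,[j-1,j+1]}{[j-2,j-1]\,[j,j+1]}=\frac{4a_{j-1}a_j}{a_{j-1}a_j+3b_j}. \tag{13}$$
This cross ratio depends only on the directions of the four vectors.

Suppose $h\ne0$. By (11), for large $j$ the slope of $u_j$ is a rational function $\sigma(j)$ determined by $h$. It is not constant, by linear independence. Since $\sigma(j+k)-\sigma(j)$ is asymptotic to $k\sigma'(j)$ for fixed $k\ne0$, we get $\chi_j\to4$.

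The detour has the same function $\sigma$, so its cross ratios satisfy $\chi'_j=\chi_j$ for large $j$. But the right hand side of (13) shows that $\chi'_{j+1}=\chi_j$ for large $j$. Hence $\chi_j$ is eventually constant, and equal to 4. This forces $b_j=0$, a contradiction. □

### 4.4. Arbitrary configurations

**Proposition 1.** *Let $G$ be a local relation of order one or two. If $G(C\mid E)=0$ whenever the points of $C\cup E$ form a path, then $G=0$.*

*Proof.* Fix a cell $C$ and a set $Y=\{y_1,\dots,y_k\}\subset V\setminus C$ with $k\geq1$. To show that $G(C\mid Y)=0$, we attach a path to each $y_i$ and work inwards along these paths.

*Step 1: the paths.* No point of $Y$ lies in the convex hull of $C$. Choose a solid ellipse $D$ that contains $C$ in its interior and misses $Y$. After a small translation of $D$, no line through two points of $Y$ is normal to its boundary. Let $e_i$ be the unit vector pointing to $y_i$ from the nearest point of $D$. By strict convexity the $e_i$ are distinct, and the rays $y_i+[0,\infty)e_i$ are disjoint.

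Put $p_{i,j}=y_i+jRe_i$. Choose $N\ge2$ so large that the part of each ray from $p_{i,N-2}$ onwards is more than $2R$ away from $D$ and from the other rays. List the points $p_{i,j}$, $0\le j<N$, in order of non-increasing distance to $D$. The points of $C$, and those listed after $p_{i,j}$, lie in the half plane $\langle\,\cdot-p_{i,j},e_i\rangle\le0$ and differ from $p_{i,j}$. They are therefore more than $R$ away from $p_{i,j+1}$.

Let $v_{i,0}=y_i$. For $1\le j\le N+1$, choose $v_{i,j}\in V$ close to $y_i+j(R-\epsilon)e_i$. If $\epsilon$ and the errors are small enough, each $(v_{i,j})_j$ is a path and, with the list carried over,
$$v_{i,j+1}\text{ has no neighbour in }C\text{ or among the points listed after }v_{i,j}\qquad(0\le j<N). \tag{14}$$
Continue each path to infinity in $V$, staying within $R/10$ of its ray and advancing by about $0.8R$ at each step. Replacing six of these later steps by seven nearly equal ones gives a detour of $v_{i,N},v_{i,N+1},\dots$. In either version, points with $j\ge N-2$ have no neighbours outside their own path.

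*Step 2: a family of integrals.* Let $H=C\cup\{v_{i,j}:j\le N\}$. For $n\in\{0,\dots,N\}^k$, define the *interior* $I_n=C\cup\{v_{i,j}:j<n_i\}$. Given $t\in[0,1]^k$, assign the time $t_i$ to all $v_{i,j}$ with $n_i\le j\le N$. For column vectors $\xi_1,\dots,\xi_k$, put
$$\Phi_n(t;\xi_1,\dots,\xi_k)=\sum_{\text{cells }C'\subseteq I_n}G(C'\mid H\setminus C')\int\prod_{v\in I_n\setminus C'}\lambda(v\mid\pi(v))\prod_{i=1}^k(r_i\xi_i).$$
The integral is over the times in $[0,1]$ of the points of $I_n\setminus C'$. The set $\pi(v)$ consists of the points of $H\setminus C'$ whose time is strictly less than that of $v$. Finally, $r_i$ is the row vector
$$r_i=\bigl(\lambda(z\mid\pi(z)+z'),\ \lambda(z\mid\pi(z))\bigr),\qquad z=v_{i,n_i},\quad z'=v_{i,n_i+1}.$$
On each region where the order of $t_1,\dots,t_k$ is fixed, $\Phi_n$ is a polynomial in $t$.

Apply (7) to $H$ together with the next $m_i\ge0$ points of the $i$-th path or of its detour, for each $i$. A cell containing a point with $j\ge N$ forms a path with its neighbours, so it contributes nothing. The coefficients of the other cells do not depend on the added points. With $\bar N=(N,\dots,N)$, formula (1) therefore gives
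$$\int_{[0,1]^k}\Phi_{\bar N}\bigl(t;P^1_{m_1}(t_1),\dots,P^k_{m_k}(t_k)\bigr)\,dt=0,$$
where $P^i$ refers to the chosen path from $v_{i,N}$.

Integrating out all variables but $t_i$ against polynomial vectors leaves a polynomial in $t_i$. So Lemma 2 allows us to replace $P^i_{m_i}(t_i)$ by $t_i^{m_i}\xi_i$, for one $i$ after another, where $\xi_i$ lies in the corresponding space $\Xi_i$. All moments of $\Phi_{\bar N}(\cdot\,;\xi_1,\dots,\xi_k)$ thus vanish. In particular,
$$\Phi_{\bar N}(t;\xi_1,\dots,\xi_k)=0\quad\text{for }0<t_1<\dots<t_k<1,\ \xi_i\in\Xi_i. \tag{15}$$

*Step 3: moving inwards.* Keep $t$ in the region of (15), and remove the listed points from the interior in the order of the list. Suppose that $y=v_{i,n_i-1}$ is next. Let $z=v_{i,n_i}$, and let $n'$ be $n$ with $n_i$ lowered by one. Put
$$E_i=\{v_{i',j}:i'<i,\ j\le N\},\qquad M_{i,j}=M(v_{i,j-1},v_{i,j},v_{i,j+1}\mid E_i).$$
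We claim that
$$\frac{\partial}{\partial t_i}\Phi_n(t;\dots,\xi_i,\dots)=-\Phi_{n'}(t;\dots,M_{i,n_i}\xi_i,\dots). \tag{16}$$

By (14), the only edge between the interior and the points with time $t_i$ joins $y$ to $z$. Hence terms with $y\in C'$ do not depend on $t_i$. In the other terms, the integrand depends on $t_i$ only through the sign of $t_y-t_i$, and only in the factors of $y$ and $z$. Furthermore, the earlier neighbours of $z$ outside its own path are precisely its neighbours in $E_i$.

Write $M_{i,n_i}\xi_i=(\zeta_1,\zeta_2)^T$, and let $\pi$ be the set of points of $H\setminus C'$, other than $y$, with time less than $t_i$. For $t_y$ just above $t_i$, the factors of $y$ and $z$ have product $\lambda(y\mid\pi+z)\zeta_1$. For $t_y$ just below $t_i$, their product is $-\lambda(y\mid\pi)\zeta_2$. Differentiating the integral over $t_y$ gives the second product minus the first, with $t_y=t_i$ in all other factors. This is (16).

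At the end $n=0$, and the only cell in the interior is $C$. By (14), $G(C\mid H\setminus C)=G(C\mid Y)$. So (15) and (16) yield
$$G(C\mid Y)\prod_{i=1}^k\Bigl[\bigl(\lambda(y_i\mid E_i+v_{i,1}),\ \lambda(y_i\mid E_i)\bigr)M_{i,1}\cdots M_{i,N}\,\xi_i\Bigr]=0 .$$
In the nowhere multiplicative case, the matrices are invertible and the $\xi_i$ are arbitrary, so every bracket can be made non-zero. In the pairwise case,
$$M(y,z,z'\mid E)=\lambda(z\mid E)\begin{pmatrix}1\\-\varphi(z,y)\end{pmatrix}\bigl(\varphi(z,z'),\,1\bigr).$$
With $\xi_i=(1,-\varphi(v_{i,N+1},v_{i,N}))^T\in\Xi_i$, the $i$-th bracket equals $\prod_{j=0}^N2a(v_{i,j},v_{i,j+1})\lambda(v_{i,j}\mid E_i)$, which is not zero. In both cases $G(C\mid Y)=0$. □

By Lemma 1, (8) and Proposition 1, a real local relation of order one whose function $\alpha$ vanishes on a single edge is zero. Such relations therefore form a space of dimension at most one, and $\mathcal F(\lambda)$ lies on a line.

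## 5. Time reversal

It remains to find the end points of a fibre that is not a singleton. In Sections 5.1 and 5.2, $\lambda$ is nowhere multiplicative, and $g=\lambda'-\lambda\ne0$ for some $\lambda'\in\mathcal F(\lambda)$. The second alternative of Lemma 1 then holds. Choose $\eta$, real or purely imaginary, with $\eta^2=\kappa$, and put
$$\lambda^\pm=\lambda+(\pm\eta-\tau)g,\qquad A=\eta\alpha,\qquad\varphi=1+A,\qquad\theta=\tfrac12(1+\tau/\eta).$$
Then $\lambda=\theta\lambda^++(1-\theta)\lambda^-$. The functions $\lambda^\pm$ have range $R$ and satisfy (2), although we do not yet know that they are non-negative, or even real. By (6) and (8), $\lambda^\pm(y\mid\emptyset)=1$, and on paths
$$\lambda^\pm(y\mid x)=1\pm A(y,x),\qquad\lambda^\pm(y\mid x,z)=(1\pm A(y,x))(1\pm A(y,z)). \tag{17}$$
In particular $\theta\ne0,1$, by (3).

### 5.1. Growth at both ends

**Lemma 3.** *For all distinct $x,y\in V$ and finite $E\subset V\setminus\{x,y\}$,*
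$$K(x,y\mid E):=\lambda^+(x\mid E+y)\,\lambda^-(y\mid E)-\lambda^-(y\mid E+x)\,\lambda^+(x\mid E)=0 .$$

*Proof.* The claim is clear if $x\not\sim y$, and follows from (17) if $E+x+y$ forms a path. Expand $Z(S)$ twice by (2), using $\lambda^+$ and $\lambda^-$ in either order. Subtraction gives
$$\sum_{x\neq y}K(x,y\mid S-x-y)\,Z(S-x-y)=0 .$$
So $K(x,y\mid E)+K(y,x\mid E)$ is a local relation of order two. By Proposition 1, it vanishes.

Consider the vector space with a basis vector $[E]$ for each finite $E\subset V$. Let $L_x^\pm$ map $[E]$ to $\lambda^\pm(x\mid E)[E+x]$ if $x\notin E$, and to zero otherwise. The commutator $K_{xy}=[L_x^+,L_y^-]$ has coefficients $K(x,y\mid E)$, and we have just shown that it also equals $[L_x^-,L_y^+]$. Operators at non-neighbours commute. For a path $(x,y,z)$, the Jacobi identity therefore gives
$$[K_{xy},L_z^\pm]=[[L_x^\pm,L_y^\mp],L_z^\pm]=[L_x^\pm,[L_y^\mp,L_z^\pm]]=[L_x^\pm,K_{yz}].$$
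Combine the two signs with weights $\theta$ and $1-\theta$. For $E$ disjoint from the path, we find that $K(y,z\mid E)=K(y,z\mid E+x)=0$ implies
$$\lambda(z\mid E)\,K(x,y\mid E+z)=\lambda(z\mid E+y)\,K(x,y\mid E). \tag{18}$$

Now fix an edge $(x_0,x_1)$ and a finite set $E_0$ disjoint from it. Prolong the edge to a path $x_0,x_1,\dots$ in $V\setminus E_0$ that tends to infinity. We show by downward induction on $j$ that $K(x_j,x_{j+1}\mid E)=0$ whenever $E$ consists of $E_0$ and finitely many other points of the path. For large $j$ this follows from (17), because $E_0$ is out of range.

Assume it for $j+1$, and write $x,y,z,z'$ for $x_j,\dots,x_{j+3}$. Let $E$ be of the stated form and contain none of these four points. Then (18) holds for both $E$ and $E+z'$. Since $K(x,y\mid\cdot)$ does not depend on the presence of $z'$, these are two linear equations for $K(x,y\mid E)$ and $K(x,y\mid E+z)$. Their determinant is non-zero by (3). Both quantities vanish, which completes the induction. □

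Let $W=w^+$ be the weight defined by $\lambda^+$. Its average over the orderings of a set $E$ is $Z(E)>0$, so some ordering $\vec E$ has $W(\vec E)\neq0$. By Lemma 3, $L_x^-$ commutes with every $L^+_y$, and $L_x^-[\emptyset]=L_x^+[\emptyset]$. Hence, for every sequence $\vec E$,
$$W(\vec E,x)=\lambda^+(x\mid E)\,W(\vec E),\qquad W(x,\vec E)=\lambda^-(x\mid E)\,W(\vec E). \tag{19}$$
Thus $w^-$ is the reversal of $w^+$.

By (19), a sequence can be grown outwards from two adjacent entries $x,y$, with factors that do not depend on their order. Since $W(x,y)=\varphi(y,x)$, it follows that
$$\varphi(x,y)\,W(\dots,x,y,\dots)=\varphi(y,x)\,W(\dots,y,x,\dots). \tag{20}$$
Moving $x$ from the front to the back of an ordering with $W(\vec E)\ne0$, we obtain
$$\lambda^+(x\mid E)\prod_{z\in E}\varphi(z,x)=\lambda^-(x\mid E)\prod_{z\in E}\varphi(x,z). \tag{21}$$

### 5.2. Positivity

**Lemma 4.** *The function $A$ is real, $|A|\le1$, and (4) holds with $s>0$.*

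*Proof.* Firstly, suppose $\eta$ is imaginary. Then $\lambda^-=\overline{\lambda^+}$, $\varphi(z,x)=\overline{\varphi(x,z)}$ and $\lambda=2\operatorname{Re}(\theta\lambda^+)$. Let $\psi=\arg\varphi\in(-\pi/2,\pi/2)$; it is non-zero on edges. Take a path $(y,x,z)$, labelled so that $|\psi(x,z)|\le|\psi(x,y)|$. Duplicating $z$ gives paths $(y,x,z_i)$, $i\geq1$, for which the $\psi(x,z_i)$ have one sign and moduli in $[\delta,|\psi(x,y)|]$, for some $\delta>0$.

Let $E_n=\{z_1,\dots,z_n\}$ and $\omega_n=\arg(\theta\lambda^+(x\mid E_n))$. As $y$ has no neighbour in $E_n$, Lemma 3 gives $\lambda^+(x\mid E_n+y)=\lambda^+(x\mid E_n)\varphi(x,y)$. Since $\lambda>0$, both $\omega_n$ and $\omega_n+\psi(x,y)$ lie in $(-\pi/2,\pi/2)$. Modulo $\pi$, the $\omega_n$ therefore avoid a closed arc of length $|\psi(x,y)|$. But by (21), $\omega_n-\omega_{n-1}\equiv\psi(x,z_n)$ modulo $\pi$. Such steps go round the circle indefinitely and cannot jump the arc. Hence $\eta$ is real.

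Secondly, suppose $A(x,y)>1$. Duplicating $x$ within a small disc gives $z\sim x$ with $A(z,y)>1$. Exchanging $x$ and $z$ if necessary, we have $A(x,z)<0$, as well as $A(y,z)<0$. For some rational $q<1$, therefore,
$$|\varphi(x,z)|<q\,\varphi(z,x),\qquad|\varphi(y,z)|<q\,\varphi(z,y).$$
Let $E$ consist of $n$ duplicates of $z$. By (21), $|\lambda^+|=O(q^n)|\lambda^-|$ at each of the arguments $(x\mid E)$, $(x\mid E+y)$, $(y\mid E)$ and $(y\mid E+x)$. Since $\lambda>0$, for large $n$ these four values of $\lambda^-$ all have the sign of $1-\theta$. However, (19) and (20) give
$$\varphi(x,y)\,\lambda^-(x\mid E+y)\,\lambda^-(y\mid E)=\varphi(y,x)\,\lambda^-(y\mid E+x)\,\lambda^-(x\mid E),$$
while $\varphi(x,y)>0>\varphi(y,x)$. This contradiction shows that $|A|\le1$.

Thirdly, we deal with zeroes of $\varphi$. Write $u\to v$ if $\varphi(u,v)=0$. In that case $W(u,v)=2$, and by (20) any sequence in which $v$ immediately precedes $u$ has weight zero. We show that there is no chain $u\to v\to u'$.

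Every such chain has $W(u,v,u')=0$. Otherwise, take a duplicate $v'$ of $v$. Both $W(u,v,u',v')$ and $W(v',u,v,u')$ vanish, so (19) would give $\lambda(v'\mid u,v,u')=0$. It follows that $\lambda^+(u'\mid u,v)=0$. Hence $\lambda^-(u'\mid u,v)\ne0$ and $W(u',u,v)\neq0$. Since $W(u,u',v)=0$, equation (20) forces $u'\to u$. But then $u'\to u\to v$ is a chain of non-zero weight, which we have just excluded.

Consequently every finite $S$ has an ordering in which all arrows point forwards. For this ordering $\prod_{i<j}\varphi(x_j,x_i)>0$, and we define $s(S)$ by
$$W(x_1,\dots,x_n)=s(S)\prod_{i<j}\varphi(x_j,x_i).$$
Any other ordering is reached by transposing adjacent pairs $x,y$ that are still in their original order. For these $\varphi(y,x)>0$, so (20) extends the formula to all orderings. Averaging and using $Z(S)>0$ gives $s(S)>0$. The formula for $w^-$ follows by reversal, and that for $b$ from Lemma 1. □

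### 5.3. The end points

*Proof of Theorem 1.* If $\lambda$ is nowhere multiplicative and not identifiable, take $\lambda^\pm$, $A$ and $s$ as above. If $\lambda$ is pairwise, let $\lambda^+=\lambda$ and let $\lambda^-$ be its time reversal, so that (4) holds with $A=a$ and $s=1$. In both cases $A$ is non-zero on edges, and
$$\lambda^\pm(x\mid E)=\frac{s(E+x)}{s(E)}\prod_{z\in E}\bigl(1\pm A(x,z)\bigr)\ \ge\ 0 .$$
So, after modification on a null set, $\lambda^+$ and $\lambda^-$ are distinct rates in $\mathcal F(\lambda)$, and they are time reversals of each other. The fibre contains the segment between them. By Section 4, each of its members has the form $\theta'\lambda^++(1-\theta')\lambda^-$ with $\theta'$ real.

Take an edge with $A(x,z)>\delta$ for some rational $\delta>0$, and let $E$ consist of $n$ duplicates of $z$. Then $\lambda^+(x\mid E)>0$ and $\lambda^-(x\mid E)/\lambda^+(x\mid E)\to0$ as $n\to\infty$. Non-negativity forces $\theta'\ge0$. An edge with $A(x,z)<-\delta$ gives $\theta'\le1$ in the same way. □
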